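\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\setR}{\mathcal R}
\newcommand{\R}{\mathbb R}
\newcommand{\nb}{\mathcal B}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Exact Equilibria in Information Networks\\ for a Large Discrete Agent Population}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The members of an information network sort themselves into communities in which they produce and consume content. We study Marbach's model of this process, where $N$ consumers and $M$ producers are equally spaced on a circle of topics. Marbach obtained approximate equilibria made of interval communities. Under the same assumptions we show that, for every sufficiently large $K$ and all $N,M$ large enough in terms of $K$, there is an \emph{exact} Nash equilibrium with $K$ interval communities. It includes every agent, and adjacent communities share at most one consumer and one producer. Its boundaries are within $O(\delta)$ of equal spacing, where $\delta$ is the larger of the two agent spacings. We also determine what is lost when no agent is shared, for short intervals, large populations, and $N/M$ bounded above and below. An exact equilibrium then exists if and only if $K$ divides both $N$ and $M$. Otherwise the least regret is of order $\delta$, and it stays close to an explicit positive constant if producers must choose optimal content.
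\end{abstract}

\section{Introduction}

An information network is a social network whose members exchange content. In the model of Marbach~\cite{continuous}, consumers decide in which communities to read, and producers decide what to produce and for whom. When the agents form a continuum on a circle of topics, cutting the circle into suitably short equal arcs gives a Nash equilibrium.

The paper~\cite{discrete} carries this construction over to finite, equally spaced populations. Its main result, Proposition~1 there, states that for a suitable arc length and every $\epsilon>0$, the equal arcs form an $\epsilon$-equilibrium once the population is dense enough. It gives no rate, and leaves open whether the finite game has an exact equilibrium of this shape.

This does not follow from the continuous case by a routine limit. The continuous equilibrium can be rotated, so it is not isolated. For short arcs it is also a saddle point of the total utility. A community with one more producer than its neighbor attracts consumers, who in turn attract more producers. Rounding errors can therefore grow.

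In this paper we replace $\epsilon$ by $0$. The model allows an agent to divide its effort between communities, and we show that it is enough for one consumer and one producer at each boundary to do so. We also show that this sharing cannot in general be avoided.

To summarize the contribution, let there be $N$ consumers and $M$ producers, and let $\delta$ be the larger of their spacings. The regret of a structure is the most that one agent can gain by deviating. Let $w>0$ be the utility that a consumer gets from one perfectly matched producer. Keep the ratio $R=\max\{N/M,M/N\}$ bounded, fix a number $K$ that is large in terms of this bound, and let $\delta$ be small in terms of $K$. Among structures of $K$ interval communities, each spanning at most a fraction $2/K$ of the circle, the least regret is as follows.
\begin{center}
\begin{tabular}{lcc}
 & $K\mid\gcd(N,M)$ & $K\nmid\gcd(N,M)$\\ \hline
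boundary agents may be shared & $0$ & $0$\\
disjoint communities, any content & $0$ & $\Theta(\delta)$\\
disjoint communities, optimal content & $0$ & $w+O(R/K)$
\end{tabular}
\end{center}
The first row needs no bound on $R$. The structures of~\cite{discrete} belong to the last row. For large $K$ their regret need not tend to zero, so the result of~\cite{discrete} has to be read with a rescaled regret, which is what its proof bounds.

Section~\ref{s:related} reviews earlier work. Sections~\ref{s:model}--\ref{s:interval} describe the model and the structures we study. Section~\ref{s:results} states the results and Section~\ref{s:conclusions} discusses them. The proofs are in the appendices.

\section{Related Work}\label{s:related}

The closest works are~\cite{continuous} and~\cite{discrete}. We take the model from them, as well as the idea of comparing a discrete community with a continuous one. Carrington and Marbach~\cite{carrington} study the continuous model with piecewise linear interest and constant ability. In that setting Li, Carrington and Marbach~\cite{li} show that the equal-arc equilibria which include all agents are unstable, except in a borderline case. These two papers do not treat finite populations.

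Stable divisions of a line into intervals are also studied in the theory of jurisdictions. Musatov, Savvateev and Weber~\cite{musatov} obtain equilibria for a continuum of agents from the indifference of border agents, and Marakulin~\cite{marakulin} allows populations without a density. We also reduce equilibrium to border indifference. Our setting differs in having two populations with separate borders, a choice of content by each producer, and a free rotation of the circle.

The total utility in our game is a potential in the sense of Monderer and Shapley~\cite{monderer}. Bogomolnaia and Jackson~\cite{bj} maximize such a function to find stable partitions in symmetric additive hedonic games, and we use this idea when $K$ divides $N$ and $M$. In general, maximization controls neither the number of nonempty communities nor who is left out. We look for a saddle point instead, using the retract principle of Wa\.zewski~\cite{wazewski} and an isolating block of the kind used by Conley and Zehnder~\cite{cz}.

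\section{Mathematical Model}\label{s:model}

Content types are points of the circle $\setR=\R/2L\mathbb Z$, with arc distance $d$. Each agent is identified with a point of $\setR$. A consumer $y$ likes content of type $x$ with probability $f(d(x,y))$. A producer $z$ who aims at type $x$ succeeds with probability $g(d(x,z))$. Reading an item costs $c>0$, so its net value is
\[
h(x,y,z)=g(d(x,z))\,f(d(x,y))-c .
\]
The following holds throughout.

\begin{assumption}\label{ass}
The function $f:[0,L]\to[0,1]$ is strictly decreasing and $C^2$, with $f'(0)<0$. The function $g:[0,L]\to[0,1]$ is non-increasing, and is strictly concave and $C^2$ on its support, with $g(0)>0$ and $g'(0)=0$. There is $b\in(0,L)$ such that $f''<0$ and $g>0$ on $[0,b]$. Finally,
\[
w=f(0)g(0)-c>0 .
\]
\end{assumption}

These conditions follow from the hypotheses of~\cite[Proposition~1]{discrete}, after decreasing the constant $b$ of that paper if necessary.

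\section{Agent Population Model}\label{s:agents}

There are $N$ consumers at spacing $\delta_d=2L/N$ and $M$ producers at spacing $\delta_s=2L/M$. The relative position of the two grids is arbitrary. We write
\[
\delta=\max\{\delta_d,\delta_s\},\qquad R=\max\{N/M,\,M/N\}.
\]

\subsection{Community Structure}

In a structure with $K$ communities, consumer $y$ gives effort $\alpha_k(y)\ge0$ to community $k$, with total at most $E_p$. Producer $z$ chooses nonnegative measures $\beta_k(dx|z)$ on $\setR$, with total mass at most $E_q$. Their utilities are, respectively,
\[
\sum_k\alpha_k(y)\sum_z\int h(x,y,z)\,\beta_k(dx|z)
\quad\text{and}\quad
\sum_k\sum_y\alpha_k(y)\int h(x,y,z)\,\beta_k(dx|z).
\]
We choose units in which $E_p=E_q=1$. For other budgets all utilities are multiplied by $E_pE_q$.

\subsection{Equilibrium and Regret}

The \emph{regret} of a structure is the largest increase in utility that one agent can obtain by changing its own allocation. The structure is an $\epsilon$-equilibrium as defined in~\cite{discrete} if its regret is less than $\epsilon$. It is a \emph{Nash equilibrium} if its regret is $0$.

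\section{Discrete Interval Community Structures}\label{s:interval}

\subsection{Interval Structures}

We lift both populations periodically to $\R$. The \emph{cell} of consumer $y$ is $[y-\delta_d/2,y+\delta_d/2)$, and $Y(p)$ is the consumer whose cell contains $p$. Producer cells and $Z(q)$ are defined in the same way with $\delta_s$.

\begin{definition}
An \emph{interval structure} with $K$ communities is given by strictly increasing sequences $(t_k)$ and $(s_k)$, with $t_{k+K}=t_k+2L$ and $s_{k+K}=s_k+2L$, and by content types $x_k(z)$. Put $I_k=[t_{k-1},t_k]$ and $J_k=[s_{k-1},s_k]$. The effort of a consumer in community $k$ is the fraction of its cell lying in $I_k$. The effort of a producer $z$ in community $k$ is the fraction of its cell lying in $J_k$, and is spent on the single type $x_k(z)$.
\end{definition}

Every agent uses its whole budget. An agent is shared only if a boundary passes through its cell, so each boundary $t_k$ or $s_k$ splits at most one agent. Define
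\begin{gather*}
P_k(x)=\int_{I_k}f(d(x,Y(p)))\,dp,\qquad
V_k(z)=\max_x g(d(x,z))P_k(x)-c|I_k|,\\
U_k(y)=\int_{J_k}h\big(x_k(Z(q)),y,Z(q)\big)\,dq .
\end{gather*}
A unit of effort in community $k$ earns $U_k(y)/\delta_s$ for a consumer $y$. With the best content it earns $V_k(z)/\delta_d$ for a producer $z$. An interval structure
\begin{itemize}
\item has \emph{optimal content} if each $x_k(z)$ attains the maximum in $V_k(z)$;
\item is \emph{disjoint} if each $t_k$ is an endpoint of a consumer cell and each $s_k$ of a producer cell;
\item has \emph{width} $\max_k\operatorname{diam}(I_k\cup J_k)$;
\item is \emph{$r$-regular} if, for some $\theta$ and all $k$, both $t_k$ and $s_k$ are within $r$ of $\theta+k\ell$.
\end{itemize}
Here and below $\ell=2L/K$.

The structures of~\cite{discrete} are obtained by cutting $\setR$ into $K$ half-open arcs of length $\ell$, letting the agents in each arc form a community, and using optimal content. We call them \emph{equal-arc structures}. For $N,M\ge K$ they are disjoint and $\delta/2$-regular.

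\subsection{The Continuous Community}

For $\ell<b$, consider the community of~\cite{continuous} in which both populations fill $[-\ell/2,\ell/2]$. Its demand and utilities are
\begin{gather*}
P^0(x)=\int_{-\ell/2}^{\ell/2}f(d(x,p))\,dp,\qquad
V^0(z)=\max_x g(d(x,z))P^0(x)-c\ell,\\
U^0(y)=\int_{-\ell/2}^{\ell/2}h(x^0(q),y,q)\,dq ,
\end{gather*}
where $x^0(q)$ is the maximizer in $V^0(q)$, unique by Lemma~\ref{l:content}. The number
\[
c_K=c+\ell^{-1}\min\{U^0(\ell/2),V^0(\ell/2)\}
\]
does not depend on $c$. Both kinds of boundary agent have positive utility exactly when $c<c_K$.

\section{Results}\label{s:results}

Constants may depend on $f,g,b,L,c$, but never on $N$, $M$ or the position of the grids. The first result gives exact equilibria.

\begin{prop}\label{p:exact}
There is $K_0$ such that for every $K\ge K_0$ there are $C_K,\delta_K>0$ with the following property. Whenever $\delta\le\delta_K$, some $C_K\delta$-regular interval structure with $K$ communities and optimal content is a Nash equilibrium in which every agent has positive utility.

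More generally, this conclusion holds for every $K$ with $\ell<b$ and every cost $c<c_K$ outside a set $X_K$ of at most $K$ values. The set $X_K$ depends only on $f,g,L,K$.
\end{prop}

Proposition~\ref{p:exact} turns the approximate equilibrium of~\cite{discrete} into an exact one, at the price of moving each boundary of a suitably rotated equal partition by $O(\delta)$. At most $K$ consumers and $K$ producers are shared, however large the population is.

The threshold $c_K$ cannot be raised. If $c>c_K$ and $r+\delta$ is small, Lemma~\ref{l:approx} shows that in every $r$-regular structure with optimal content some boundary agent has negative utility.

\subsection{Disjoint Communities with Optimal Content}

We next ask whether any agent needs to be shared.

\begin{prop}\label{p:disjoint}
There are constants $C$ and $K_0$ such that the following holds.
\begin{enumerate}
\item[(a)] Let $\ell<b$ and $c<c_K$, as is the case for $K\ge K_0$. If $K$ divides $N$ and $M$, and $\delta$ is small enough in terms of $K$, then some disjoint $\delta$-regular interval structure with $K$ communities and optimal content is a Nash equilibrium.
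\item[(b)] Consider any disjoint interval structure with optimal content and width $\rho$. If two of its communities differ in their number of consumers or of producers, its regret is at least $w-CR\rho$.
\item[(c)] If $N,M\ge K\ge K_0$, every equal-arc structure has regret at most $w+CR/K$.
\end{enumerate}
\end{prop}

Part (b) requires neither a dense population nor intervals of similar length. For example, if $N$ and $M$ are coprime, no disjoint interval structure with $K\ge2$ and width below $w/(CR)$ is a Nash equilibrium.

By (b) and (c), if $N,M\ge K\ge K_0$ and $K\nmid\gcd(N,M)$, the regret of every equal-arc structure is $w+O(R/K)$. For fixed large $K$ and $M=N+1$, it stays away from zero as $N\to\infty$. The conclusion of~\cite[Proposition~1]{discrete}, read with the unscaled regret defined in that paper, therefore fails for all short arc lengths. The proof given there bounds the gain of a consumer multiplied by $\delta_s$, and treats producers likewise. For this rescaled regret, Proposition~\ref{p:disjoint} gives the sharp order $\Theta(\delta)$ when $R$ is bounded, $K$ is large and $K\nmid\gcd(N,M)$.

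\subsection{Disjoint Communities with Arbitrary Content}

The unscaled regret can still be made to vanish with disjoint communities, if producers move their content slightly away from the optimum.

\begin{prop}\label{p:rate}
For every $R_0\ge1$ there is $K_1$ such that for every $K\ge K_1$ there are $C,\kappa,\delta_0>0$ with the following property. Let $R\le R_0$ and $\delta\le\delta_0$.
\begin{enumerate}
\item[(a)] Some disjoint $C\delta$-regular interval structure with $K$ communities and width at most $2\ell$ has regret at most $C\delta$.
\item[(b)] If $K\nmid\gcd(N,M)$, every disjoint interval structure with $K$ communities and width at most $2\ell$ has regret at least $\kappa\delta$.
\end{enumerate}
\end{prop}

The reason for (a) is that a small shift of content has a first-order effect on the boundary consumers, but only a second-order effect on the producer who makes it.

\section{Conclusions}\label{s:conclusions}

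The division of the topic circle into many nearly equal communities survives as an exact equilibrium of every sufficiently dense, equally spaced population. The finite model also has a feature that the continuous one hides. When the two populations have comparable sizes, short interval communities in equilibrium must overlap unless their number divides both sizes. One shared agent of each kind per boundary is enough.

Several questions remain. We give no explicit value for $\delta_K$, and do not know whether Proposition~\ref{p:exact} holds for costs in $X_K$. Our lower bounds say nothing when $R\rho$ is large. We also make no claim that the equilibria are dynamically stable, and~\cite{li} suggests that they are not.

\appendix

\section{Properties of the Optimal Content}

This appendix locates the optimal content and bounds its dependence on the consumers. The positive constants $C$ and $\kappa$ may change from line to line, and here depend only on $f,g,b,L$.

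Put $a=-f'(0)>0$. On $[0,b]$ we have $f'\le-a$ and $f\ge f(b)>0$. The function $r\mapsto g(|r|)$ is positive, concave and $C^2$ on $[-b,b]$. Hence $\gamma(r)=\frac{d}{dr}\log g(|r|)$ is non-increasing and Lipschitz there, with $\gamma(0)=0$. The function $h$ is Lipschitz on $\{d(x,z)\le b\}$. Finally, if $H$ is an open half circle and $\sigma$ is the reflection fixing its ends, then
\begin{equation}\label{e:reflect}
d(x,y)<d(\sigma x,y),\qquad x,y\in H .
\end{equation}

For a probability measure $\nu$ on $\setR$, let $F_\nu(x)=\int f(d(x,y))\,\nu(dy)$.

\begin{lemma}\label{l:content}
Let $z$ and the support of $\nu$ lie in a closed arc $\Gamma$ of length $\rho\le b$. Then $T(x)=g(d(x,z))F_\nu(x)$ has a unique maximizer $x^*=x(\nu,z)$ on $\setR$, and $x^*\in\Gamma$. There is a constant $\rho_0\in(0,b/2]$ such that, if $\rho\le\rho_0$, then $x^*$ lies in the convex hull of the support of $\nu$, and
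\[
T(x^*)-T(x)\ge\kappa\, d(x,x^*)^2,\qquad x\in\setR .
\]
\end{lemma}

\begin{proof}
Choose an open half circle containing $\Gamma$. Given $x\notin\Gamma$, reflect it into the closure of this half circle if necessary, and then project it onto $\Gamma$. By~\eqref{e:reflect} the result is strictly closer to every point of $\Gamma$, so it has a larger value of $T$.

Let $a'=\min_{[0,b]}(-f'')>0$. On any arc of length $b$ containing $\Gamma$ we have $F_\nu''\le-a'$ in the sense of distributions, because the kink of $f(|r|)$ at $0$ is concave. As $0<F_\nu\le1$, it follows that $(\log T)''\le-a'$ there. This gives a unique maximizer, and on that arc
\[
T(x)\le T(x^*)e^{-a'(x-x^*)^2/2}.
\]

Now let $\rho$ be small, and take the arc of length $b$ concentric with $\Gamma$. Outside it $T\le g(0)f(b/4)$, whereas $T(x^*)\ge g(\rho)f(\rho)$ is larger by a constant. The quadratic bound follows. At points of $\Gamma$ to the right of the support of $\nu$ we have $(\log T)'\le-a+C\rho<0$. The left side is symmetric, so $x^*$ lies in the convex hull.
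\end{proof}

The next lemma is a quantitative form of the convergence of optimal content proved in~\cite{discrete}.

\begin{lemma}\label{l:stable}
Let $\nu^0$ be uniform on an interval $I$ of length $\lambda$, and let $\nu$ be its image under a measurable map $\varphi$ with $|\varphi(p)-p|\le\eta$. Let $|z-z'|\le\eta$. Suppose that $I$, $\varphi(I)$, $z$ and $z'$ lie in an arc $\Gamma$ of length at most $b$.
\begin{enumerate}
\item[(a)] We have $|F_\nu-F_{\nu^0}|\le C\eta$ on $\setR$. On $\Gamma$, the one-sided derivatives of $F_\nu$ are within $C\eta/\lambda$ of $F_{\nu^0}'$.
\item[(b)] If $x(\nu^0,z)\in I$ and $x(\nu,z')$ is within $\eta$ of $I$, then $|x(\nu,z')-x(\nu^0,z)|\le C\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first bound holds because $f$ is Lipschitz. If $|x-p|>\eta$, then $x-p$ and $x-\varphi(p)$ have the same sign, and the derivatives of $f(|\cdot|)$ at these points differ by at most $C\eta$. The remaining $p$ have probability at most $2\eta/\lambda$. This proves (a).

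For (b), write $x_0=x(\nu^0,z)$ and $x_1=x(\nu,z')$. By symmetry assume $x_1>x_0$. Optimality gives
\[
(\log F_\nu)'(x_1-)+\gamma(x_1-z')\ \ge\ 0\ \ge\ (\log F_{\nu^0})'(x_0)+\gamma(x_0-z).
\]
We have $\gamma(x_1-z')\le\gamma(x_0-z)+C\eta$, and both $F_\nu$ and $F_{\nu^0}$ are at least $f(b)$ on $\Gamma$. So (a) yields
\[
(\log F_{\nu^0})'(x_0)-(\log F_{\nu^0})'(x_1)\le C\eta/\lambda .
\]
The function $\log F_{\nu^0}$ is concave on $\Gamma$. On $I=[t',t]$ its second derivative is at most $-2a/\lambda$, since $\lambda F_{\nu^0}''(x)=f'(x-t')+f'(t-x)$. The left side is therefore at least $2a(x_1-x_0-\eta)/\lambda$, which proves (b).
\end{proof}

\section{Properties of the Utility Functions}

This appendix reduces the equilibrium conditions to conditions at the boundaries. We assume $\ell<b$, so $K\ge3$. The first lemma is essentially contained in~\cite{continuous}. We include a short proof.

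\begin{lemma}\label{l:ref}
The function $x^0$ is odd and continuous on $[-\ell/2,\ell/2]$, with $0<x^0(q)<q$ for $0<q\le\ell/2$. Each $G\in\{U^0,V^0\}$ is even and Lipschitz. For $|y|\le\ell/2$ and $1\le j\le K-1$ it satisfies
\[
G(y)\ge G(\ell/2),\qquad G(y)\ge G(y-j\ell).
\]
The second inequality is strict unless $(j,y)$ is $(1,\ell/2)$ or $(K-1,-\ell/2)$.
\end{lemma}

\begin{proof}
Oddness and continuity follow from uniqueness. We have
\[
(P^0)'(x)=f(d(x,-\ell/2))-f(d(x,\ell/2)),
\]
which vanishes at $0$ and is negative on $(0,L)$. For $q>0$, the concave function $\log[g(|x-q|)P^0(x)]$ thus has positive derivative at $0$ and negative derivative at $q$. Hence $0<x^0(q)<q$.

Evenness is clear, and so is the Lipschitz property of $U^0$. For $V^0$ the latter follows from $V^0(z)+c\ell=\max_r g(d(r,0))P^0(z+r)$. The same argument applies to each $V_k$.

For the inequalities on $V^0$ it suffices to show that $V^0$ is strictly decreasing on $[0,L]$. Let $0\le z'<z\le L$, and let $x\in[-L,L]$ be optimal for $z$. If $|x|>z'$, producer $z'$ earns more than $V^0(z)$ with content $z'$. If $|x|\le z'$, it earns more with content $|x|$, as $g$ is strictly decreasing on its support.

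The function $U^0$ is even and concave on $[-\ell/2,\ell/2]$, which gives the first inequality. For the second, use $U^0(y-j\ell)=U^0(j\ell-y)$ and apply~\eqref{e:reflect} to $H=(j\ell/2-L,j\ell/2)$. This half circle contains every $x^0(q)$. It contains $y$ except in the two listed cases, where $y$ is fixed by the reflection.
\end{proof}

For an $r$-regular structure let $\omega_k=\theta+(k-\frac12)\ell$. We call $[\omega_k-\ell/2,\omega_k+\ell/2]$ the $k$th arc.

\begin{lemma}\label{l:approx}
Consider an $r$-regular interval structure with optimal content, and let $r+\delta\le\eta\le(b-\ell)/2$. The following holds with $C$ independent of $K$.
\begin{enumerate}
\item[(a)] If $|q|\le\ell/2$ and $|z-\omega_k-q|\le\eta$, the optimal content for $z$ in community $k$ is within $C\eta$ of $\omega_k+x^0(q)$.
\item[(b)] For all $y,z\in\setR$,
\[
\Big|U_k(y)-\frac{|J_k|}{\ell}U^0(y-\omega_k)\Big|\le C\eta|J_k|,\qquad
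\Big|V_k(z)-\frac{|I_k|}{\ell}V^0(z-\omega_k)\Big|\le C\eta|I_k| .
\]
\end{enumerate}
This remains true if $Y$ and $Z$ are replaced by any measurable maps within $\delta$ of the identity.
\end{lemma}

\begin{proof}
Translate so that $\omega_k=0$, and let $I=[-\ell/2,\ell/2]$. The increasing affine map from $I$ onto $I_k$, followed by $Y$, is within $\eta$ of the identity. So is the affine map onto $J_k$ followed by $Z$. By Lemma~\ref{l:content} the content in (a) is within $\eta$ of $I$, so Lemma~\ref{l:stable}(b) gives (a). Integrating over $q$ gives the bound on $U_k$. The bound on $V_k$ follows from Lemma~\ref{l:stable}(a).
\end{proof}

\begin{lemma}\label{l:border}
Fix $K$ with $\ell<b$ and $c<c_K$. There is $\eta_1>0$ with the following property. Consider an $r$-regular interval structure with $r+\delta\le\eta_1$, whose contents are within $\eta_1$ of the optimal ones. Let $\epsilon\ge0$, and suppose that for every $k$ there are points
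\[
y_k\in[Y(t_k-),Y(t_k+)],\qquad z_k\in[Z(s_k-),Z(s_k+)]
\]
with $|U_k(y_k)-U_{k+1}(y_k)|\le\epsilon$ and $V_k(z_k)=V_{k+1}(z_k)$. Then every consumer $y$ and producer $z$ of community $k$ satisfy
\[
U_k(y)>0,\qquad U_k(y)\ge\max_jU_j(y)-\epsilon,\qquad V_k(z)=\max_jV_j(z)>0 .
\]
In particular, if $\epsilon=0$ and the content is optimal, the structure is a Nash equilibrium with positive utilities.
\end{lemma}

\begin{proof}
Let $\nb_k$ be the open interval of radius $\eta$ about $\theta+k\ell$. By Lemma~\ref{l:ref}, $\max|x^0|<\ell/2$. By Lemma~\ref{l:approx}(a) we can thus fix $\eta$ so small that, for $\eta_1<\eta$, all contents of community $k$ lie between $\nb_{k-1}$ and $\nb_k$. We can require the same of the optimal content in community $k$ for any $z\in\nb_{k-1}\cup\nb_k$.

Then $U_k$ is non-increasing on $\nb_k$. So is $V_k$: if $z<z'$ are in $\nb_k$, the optimal content for $z'$ is closer to $z$ than to $z'$. Similarly $U_{k+1}$ and $V_{k+1}$ are non-decreasing on $\nb_k$.

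A consumer $y$ of community $k$ satisfies $y_{k-1}\le y\le y_k$. If $y\in\nb_k$, then
\[
U_k(y)-U_{k+1}(y)\ge U_k(y_k)-U_{k+1}(y_k)\ge-\epsilon .
\]
The comparison with community $k-1$ for $y\in\nb_{k-1}$ is the same. For all other pairs $(j,y)$ with $j\not\equiv k\pmod K$ and $y$ within $\eta_1$ of the $k$th arc, Lemma~\ref{l:ref} and compactness bound $U^0(y-\omega_k)-U^0(y-\omega_j)$ below by a positive constant, once $\eta_1$ is small. Since $c<c_K$, the value $U^0(y-\omega_k)$ also has a positive lower bound near the $k$th arc. By Lemma~\ref{l:approx}(b) and the Lipschitz property of $h$, we have $U_j=U^0(\cdot-\omega_j)+O(\eta_1)$ uniformly. This proves the claims on $U$. The same argument, with $z_k$ in place of $y_k$, proves the claims on $V$.

The last assertion holds because each utility is linear in the agent's own allocation.
\end{proof}

\section{Proof of Proposition~\ref{p:exact}}

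We obtain the boundaries as a critical point of the total utility. Use the coordinates
\[
\xi=(t_k-k\ell,\ s_k-k\ell)_{k=1}^K\in\R^{2K},
\]
and let $\mathbf 1$ be the vector of ones. For $\xi$ near the line $\R\mathbf 1$, use optimal content and put
\[
\Phi(\xi)=\sum_{k=1}^K\int_{J_k}V_k(Z(q))\,dq .
\]
We use this formula with $Y$ and $Z$ replaced by continuous maps that are within $\delta$ of the identity and commute with translation by $2L$. Then $\Phi(\xi+2L\mathbf 1)=\Phi(\xi)$. The optimal contents are unique, and hence continuous in all parameters. By the envelope theorem $\Phi$ is $C^1$, with
\begin{equation}\label{e:grad}
\frac{\partial\Phi}{\partial t_k}=(U_k-U_{k+1})(Y(t_k)),\qquad
\frac{\partial\Phi}{\partial s_k}=(V_k-V_{k+1})(Z(s_k)).
\end{equation}
Let $\Phi^0$ be the function obtained when $Y$ and $Z$ are the identity. It is invariant under all translations along $\mathbf 1$, and $\nabla\Phi^0(0)=0$ because $U^0$ and $V^0$ are even.

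\begin{lemma}\label{l:hess}
Let $\ell<b$. The function $\Phi^0$ is $C^2$ near $0$. For $c$ outside a set $X_K$ of at most $K$ values, the kernel of its Hessian at $0$ is $\R\mathbf 1$. For each fixed $c<f(0)g(0)$, we have $c\notin X_K$ for all large $K$.
\end{lemma}

\begin{proof}
Let $v(\lambda,z)$ be $V^0(z)$ with $\ell$ replaced by $\lambda$. For $(\lambda,z)$ near $\{\ell\}\times[-\ell/2,\ell/2]$, the optimal content lies in $(-\lambda/2,\lambda/2)$. There the objective
\[
T(x,\lambda,z)=g(|x-z|)\Big(\int_0^{\lambda/2+x}f+\int_0^{\lambda/2-x}f\Big)
\]
is $C^2$. As in Lemma~\ref{l:stable}, $(\log T)_{xx}\le-2a/\lambda$, so at the maximizer $T_{xx}\le-2af(b)g(b)$. By the implicit function theorem the maximizer is $C^1$ in $(\lambda,z)$. By the envelope theorem $v$ is then $C^2$. Set
\[
A=\int_{-\ell/2}^{\ell/2}v_{\lambda\lambda}(\ell,z)\,dz,\qquad
B=-v_z(\ell,\ell/2),\qquad D=v_\lambda(\ell,\ell/2).
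\]
With $x=x^0(\ell/2)<\ell/2$ we have
\[
B=-g'(\tfrac\ell2-x)P^0(x)>0,\qquad
D=\tfrac12g(\tfrac\ell2-x)\big[f(\tfrac\ell2+x)+f(\tfrac\ell2-x)\big]-c .
\]
The numbers $A$, $B$ and $D+c$ do not depend on $c$. Also $v_{\lambda\lambda}=T_{\lambda\lambda}-T_{\lambda x}^2/T_{xx}$ is bounded independently of $K$. Thus $A\to0$, $B\to0$ and $D\to w$ as $K\to\infty$.

Write $\lambda_k=|I_k|$ and $\mu_k=|J_k|$, and let $o_k$ be the midpoint of $J_k$ minus that of $I_k$. These are affine functions of $\xi$, and
\[
\Phi^0=\sum_k\int_{o_k-\mu_k/2}^{o_k+\mu_k/2}v(\lambda_k,z)\,dz .
\]
So $\Phi^0$ is $C^2$. As $v$ is even in $z$, its Hessian form at $0$ is
\[
\sum_k\Big(A\dot\lambda_k^2+2D\dot\lambda_k\dot\mu_k-\tfrac B2\dot\mu_k^2-2B\dot o_k^2\Big),
\]
where $\dot\lambda_k=\dot t_k-\dot t_{k-1}$, $\dot\mu_k=\dot s_k-\dot s_{k-1}$ and $\dot o_k=\frac12(\dot s_k+\dot s_{k-1}-\dot t_k-\dot t_{k-1})$. The discrete Fourier transform in $k$ splits it into the blocks
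\[
\begin{pmatrix}4SA-2B(1-S)&4SD+2B(1-S)\\ 4SD+2B(1-S)&-2B\end{pmatrix},
\qquad S=\sin^2\frac{\pi j}{K},\quad 0\le j<K .
\]
For $j=0$ the kernel is spanned by $(1,1)$, which corresponds to $\mathbf 1$. For $j\ne0$ the determinant is
\begin{equation}\label{e:det}
-4S\big[4SD^2+B(1-S)(4D-B)+2AB\big].
\end{equation}
This is a polynomial of degree two in $c$, and $S$ takes $\lfloor K/2\rfloor$ nonzero values. Let $X_K$ be the set of all real roots of these polynomials. For large $K$ we have $D\ge B$, and the bracket in~\eqref{e:det} is at least $B(4D-B+2A)>0$.
\end{proof}

The next lemma is a standard use of the retract principle~\cite{wazewski,cz}. It is suited to our problem because it needs no bound on second derivatives.

\begin{lemma}\label{l:block}
Let $\Psi(\vartheta,\zeta)$ be $C^1$ near $Q=\R\times[-r,r]^n$ and periodic in $\vartheta$. Suppose that there are nonzero numbers $\Lambda_1,\dots,\Lambda_n$ with $|\partial_{\zeta_i}\Psi-\Lambda_i\zeta_i|<|\Lambda_i|r$ on $Q$. Then $\Psi$ has a critical point in $Q$.
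\end{lemma}

\begin{proof}
Suppose not. By periodicity and compactness we can approximate $\nabla\Psi$ by a smooth periodic vector field $X$ such that $X\cdot\nabla\Psi\ge\kappa>0$ on $Q$, and $\Lambda_i\zeta_iX_i>0$ on the faces $|\zeta_i|=r$. As $\Psi$ is bounded on $Q$, every forward orbit of $X$ leaves $Q$.

Let $Q_+\subset Q$ be the cube on which $\vartheta=0$ and $\zeta_i=0$ for all $i$ with $\Lambda_i<0$. While it stays in $Q$, an orbit starting in $Q_+$ cannot reach a face with $\Lambda_i<0$, because $X$ points inward there. It therefore reaches a face with $\Lambda_i>0$, and in particular $Q_+$ has positive dimension. The field points strictly outward on each such face. So the first hitting time is continuous on $Q_+$, and it is zero on $\partial Q_+$. Projecting the hitting point to $Q_+$ gives a retraction of $Q_+$ onto its boundary, contrary to Brouwer's theorem.
\end{proof}

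\begin{proof}[Proof of Proposition~\ref{p:exact}]
We have $c_K\ge f(\ell)g(\ell)$, which tends to $f(0)g(0)$. By Lemma~\ref{l:hess}, the first assertion thus follows from the second. Fix $K$ and $c<c_K$ with $c\notin X_K$. Constants may now depend on $K$.

For $0<\tau\le\delta/2$ let $Y_\tau(p)=\tau^{-1}\int_p^{p+\tau}Y$, and define $Z_\tau$ likewise. These maps are continuous and within $\delta$ of the identity. Let $\Phi_\tau$ be the corresponding function $\Phi$. We claim that on a fixed small tube about $\R\mathbf 1$, and for all small $\delta$,
\begin{equation}\label{e:close}
|\nabla\Phi_\tau-\nabla\Phi^0|\le C_1\delta ,
\end{equation}
with $C_1$ independent of $\tau$. Indeed, by Lemma~\ref{l:approx}(a) and $\max|x^0|<\ell/2$, the contents of community $k$ lie in $I_k$ for both functions. Lemma~\ref{l:stable}, with $I=I_k$, $\varphi=Y_\tau$ and $\eta=\delta$, shows that their contents and demands differ by $O(\delta)$. So do their functions $U_k$ and $V_k$, which are uniformly Lipschitz. Now~\eqref{e:close} follows from~\eqref{e:grad}.

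Take coordinates $(\vartheta,\zeta)$ in an orthonormal eigenbasis of the Hessian of $\Phi^0$, with $\vartheta$ along $\mathbf 1$. Let $\Lambda_1,\dots,\Lambda_{2K-1}$ be the nonzero eigenvalues. Then $\partial_{\zeta_i}\Phi^0=\Lambda_i\zeta_i+o(|\zeta|)$, uniformly in $\vartheta$. Put $r=2C_1\delta/\min_i|\Lambda_i|$. For small $\delta$, Lemma~\ref{l:block} applies to $\Phi_\tau$ for every $\tau$. It gives a critical point $(t^\tau,s^\tau)$ which is $\sqrt{2K}\,r$-regular.

Now keep the population fixed and let $\tau\to0$. By periodicity we may pass to a subsequence along which $(t^\tau,s^\tau)\to(t,s)$, $Y_\tau(t_k^\tau)\to y_k$ and $Z_\tau(s_k^\tau)\to z_k$. The limit is again $\sqrt{2K}\,r$-regular. As $Y$ and $Z$ are non-decreasing,
\[
y_k\in[Y(t_k-),Y(t_k+)],\qquad z_k\in[Z(s_k-),Z(s_k+)].
\]
Consider the interval structure of the actual population with boundaries $(t,s)$ and optimal content. The smoothed functions $P_k$, and hence $V_k$, converge uniformly to those of this structure. For each $q$ we have $Z_\tau(q)=Z(q)$ eventually, and the optimal contents converge by uniqueness. By dominated convergence the functions $U_k$ converge uniformly too. So~\eqref{e:grad} gives $U_k(y_k)=U_{k+1}(y_k)$ and $V_k(z_k)=V_{k+1}(z_k)$ for all $k$. Lemma~\ref{l:border} completes the proof.
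\end{proof}

\section{Proof of Proposition~\ref{p:disjoint}}

\subsection{Proof of Part (a)}

For an endpoint $\theta$ of a consumer cell, let $\mathcal S_\theta$ be the equal-arc structure with arcs $[\theta+(k-1)\ell,\theta+k\ell)$. Since $K$ divides $N$ and $M$, it is invariant under rotation by $\ell$, and $t_k=\theta+k\ell$. The consumers of communities $k$ and $k+1$ are mirror images in $t_k$, so $V_k(t_k)=V_{k+1}(t_k)$. Lemma~\ref{l:border}, with $y_k=z_k=t_k$ and $\epsilon$ large, shows that every producer plays a best response in $\mathcal S_\theta$.

In any structure the total utility of the consumers equals that of the producers. Choose $\theta$ so that $\mathcal S_\theta$ maximizes this total among these finitely many structures. Suppose that the last consumer of community $k$ strictly prefers community $k+1$. By rotation invariance this holds for every $k$. Moving all $K$ such consumers, with the producers fixed, strictly raises the total and gives the consumer allocation of $\mathcal S_{\theta-\delta_d}$. Letting the producers switch to their best responses in $\mathcal S_{\theta-\delta_d}$ does not lower the total. This contradicts the choice of $\theta$.

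In the same way, the first consumer of community $k+1$ does not strictly prefer community $k$. Hence $U_k-U_{k+1}$ has a zero in $[Y(t_k-),Y(t_k+)]$, and Lemma~\ref{l:border} applies with $\epsilon=0$. \qed

\subsection{Proof of Part (b)}

The proof is a maximum principle for the offsets $u_k=t_k-s_k$. Constants do not depend on $K$. By enlarging $C$ we may assume that $\rho$ is below any given constant, and in particular that $3\rho\le\rho_0$. Suppose that the regret is less than $w-C_*R\rho$, where $C_*$ is a large constant. We show that all the lengths $\lambda_k=|I_k|$ and $\mu_k=|J_k|$ are equal.

After reflecting the circle if necessary, we have $\max_ju_j\ge0$. Choose $k$ so that $u=u_k$ is this maximum. Since $\lambda_j-\mu_j=u_j-u_{j-1}$,
\begin{equation}\label{e:max}
\mu_k\le\lambda_k,\qquad \lambda_{k+1}\le\mu_{k+1}.
\end{equation}
Translate so that $t_k=0$. Communities $k$ and $k+1$ then lie in $[-\rho,\rho]$.

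\emph{Step 1: $\lambda_k\le\lambda_{k+1}$.} Suppose not. The first producer of community $k+1$ is $z=-u+\delta_s/2\le\delta_s/2$. Its content $x$ is nonnegative by Lemma~\ref{l:content}. Let it move to community $k$ and produce $-x$. We have $|-x-z|\le|x-z|+\delta_s$. Community $k$ contains the mirror images of the consumers of community $k+1$, of which there are at most $\rho/\delta_d$. From them the producer earns at least its former utility minus $C\rho\delta_s/\delta_d$. There is at least one further consumer, and each further consumer yields at least $w-C\rho>0$. The gain is at least $w-CR\rho$, a contradiction.

With~\eqref{e:max} we obtain
\begin{equation}\label{e:chain}
\mu_k\le\lambda_k\le\lambda_{k+1}\le\mu_{k+1}.
\end{equation}

\emph{Step 2: $\mu_k=\mu_{k+1}$.} Put $\mu=\mu_k$ and $\Delta=\mu_{k+1}-\mu$. Suppose that $\Delta>0$, so that $\Delta\ge\delta_s$. For $q\in J_k=[-u-\mu,-u]$, let $\bar x(q)$ be the optimal content for $q$ when the consumers are uniform on $[-\mu,0]$. By Lemma~\ref{l:content} it lies in $[-\mu,0]$.

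By~\eqref{e:chain}, the map $p\mapsto Y(p\lambda_k/\mu)$ on $[-\mu,0]$ and the map $p\mapsto Y(p\lambda_{k+1}/\mu)$ on $[0,\mu]$ are within $\Delta+\delta$ of the identity. They send the uniform distributions to the consumer distributions of the two communities. By Lemma~\ref{l:content}, all contents lie in the convex hulls of the respective consumers. Lemma~\ref{l:stable}(b) therefore gives, for $q\in J_k$,
\[
|x_k(Z(q))-\bar x(q)|+|x_{k+1}(Z(q+\mu))-\mu-\bar x(q)|\le C(\Delta+\delta),
\]
apart from the endpoints, which do not affect the integrals below. The interval $J_{k+1}$ consists of $J_k+\mu$ and an interval of length $\Delta$. For the last consumer $y=-\delta_d/2$ of community $k$ it follows that
\[
U_{k+1}(y)-U_k(y)\ge\int_{J_k}\chi(q)\,dq+\Delta(w-C\rho)-C\rho(\Delta+\delta),
\]
where
\[
\chi(q)=g(|\bar x(q)-q|)\big[f(\mu+\bar x(q))-f(-\bar x(q))\big].
\]
The function $\chi$ is odd about $-\mu/2$. For $q\le-\mu/2$ we have $\bar x(q)\le-\mu/2$, since otherwise its mirror image in $-\mu/2$ would be at least as good, contrary to uniqueness. So $\chi(q)\ge0$ for such $q$. The midpoint of $J_k$ is $-\mu/2-u\le-\mu/2$, and hence $\int_{J_k}\chi\ge0$. The gain of $y$ from moving is therefore at least
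\[
\frac{\Delta}{\delta_s}(w-2C\rho)-C\rho\frac{\delta}{\delta_s}\ \ge\ w-3CR\rho ,
\]
a contradiction.

All four lengths in~\eqref{e:chain} are thus equal, and so $u_{k+1}=u_k$. The argument now applies at $k+1$, and then all around the circle. Every community therefore has the same number of consumers and the same number of producers. \qed

\subsection{Proof of Part (c)}

Take $K_0$ so large that $5\ell\le b$ and $f(\ell)g(\ell)>c$. Every agent then has positive utility, so it suffices to consider moves of the whole budget to one other community. As $\delta\le\ell$, Lemma~\ref{l:approx} applies with $\eta=2\delta$.

A consumer $y$ of community $k$ lies in the $k$th arc. So $U^0(y-\omega_j)\le U^0(y-\omega_k)$ by Lemma~\ref{l:ref}, and $0\le U^0(y-\omega_k)\le\ell w$. The numbers of producers in two arcs differ by at most one. Hence
\[
U_j(y)-U_k(y)\le\frac{|J_j|-|J_k|}{\ell}\,U^0(y-\omega_k)+C\ell\delta\le\delta_sw+C\ell\delta .
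\]
In the same way $V_j(z)-V_k(z)\le\delta_dw+C\ell\delta$ for a producer $z$ of community $k$. Dividing by $\delta_s$ and $\delta_d$, respectively, gives the claim. \qed

\section{Proof of Proposition~\ref{p:rate}}

Once $K$ is fixed, the constants in this appendix may depend on $K$ and $R_0$.

\subsection{Proof of Part (a)}

We first choose the boundaries. Let $t_k$ be a consumer cell endpoint nearest to $k\ell$, for $1\le k\le K$, and extend periodically. The functions $V_k$ depend only on $(t_k)$, and Lemma~\ref{l:approx} gives $V_k=V^0(\cdot-\omega_k)+O(\delta)$. The function $V^0(z-\omega_k)-V^0(z-\omega_{k+1})$ vanishes at $k\ell$ with derivative $-2B<0$, where $B$ is as in Lemma~\ref{l:hess}. So $V_k-V_{k+1}$ has a zero $z_k=k\ell+O(\delta)$. Choose a producer cell endpoint $s_k$ with $z_k\in[Z(s_k-),Z(s_k+)]$.

This structure is disjoint and $O(\delta)$-regular, and for small $\delta$ its width is at most $2\ell$. With the optimal contents $x_k(z)$, both $U_k(t_{k-1})$ and $U_k(t_k)$ equal $U^0(\ell/2)+O(\delta)$.

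We now replace $x_k(z)$ by
\[
x_k(z)+e_k+e_k'\sgn(z-\omega_k),\qquad e_k,e_k'=O(\delta).
\]
Let $\psi(q)=\partial_xh(x^0(q),\ell/2,q)$. By symmetry $\partial_xh(x^0(q),-\ell/2,q)=-\psi(-q)$. Put
\[
A_1=\int_{-\ell/2}^{\ell/2}\psi(q)\,dq,\qquad A_2=\int_0^{\ell/2}\big[\psi(q)-\psi(-q)\big]dq .
\]
The contents stay away from the boundaries, so $h$ is $C^2$ at the points involved. By Taylor's formula and Lemma~\ref{l:approx}(a), the values $U_k(t_k)$ and $U_k(t_{k-1})$ change by
\begin{equation}\label{e:shift}
A_1e_k+A_2e_k'+O(\delta^2)\quad\text{and}\quad -A_1e_k+A_2e_k'+O(\delta^2).
\end{equation}
Here the jump of $\sgn$ affects only an interval of length $O(\delta)$, and so contributes $O(\delta^2)$.

For large $K$ both coefficients are positive. First, $\psi\ge ag(\ell)-\max_{[0,\ell]}|g'|>0$, so $A_1>0$. Next let $G(x)=f(\ell/2-x)+f(\ell/2+x)$, and let $x=x^0(q)$ with $q>0$, so that $x>0$. The first-order condition for $x$ gives
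\[
\psi(q)-\psi(-q)=g(q-x)G(x)\Big[\frac{G'(x)}{G(x)}-\frac{(P^0)'(x)}{P^0(x)}\Big].
\]
We have $-(P^0)'(x)\ge2ax$, $P^0\le\ell$, $|G'(x)|\le2x\|f''\|_\infty$ and $G\ge2f(b)$. So the bracket is at least $x\big(2a/\ell-\|f''\|_\infty/f(b)\big)$, which is positive for large $K$. Thus $A_2>0$.

By~\eqref{e:shift} we can choose $e_k,e_k'=O(\delta)$ so that both $U_k(t_{k-1})$ and $U_k(t_k)$ become $U^0(\ell/2)+O(\delta^2)$. Lemma~\ref{l:border} applies with $y_k=t_k$ and $\epsilon=O(\delta^2)$. A consumer can therefore gain at most $O(\delta^2/\delta_s)=O(\delta)$.

By the same lemma, the best deviation for a producer $z$ is to return to its optimal content. Choose $|q|\le\ell/2$ with $z=\omega_k+q+O(\delta)$. By Lemma~\ref{l:stable}(a), near $x_k(z)$ the one-sided derivatives of $g(|x-z|)P_k(x)$ are within $O(\delta)$ of the derivative of $g(|x-\omega_k-q|)P^0(x-\omega_k)$. The latter derivative is Lipschitz, and by Lemma~\ref{l:approx}(a) it vanishes within $O(\delta)$ of $x_k(z)$. So the producer's objective has slope $O(\delta)$ along a shift of length $O(\delta)$. Its gain is $O(\delta^2/\delta_d)=O(\delta)$. \qed

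\subsection{Proof of Part (b)}

Take $K_1$ so large that $4\ell\le\rho_0$, that $f(4\ell)g(4\ell)-c\ge w/2$, and that the bound in Proposition~\ref{p:disjoint}(b) is at least $w/2$ for $\rho\le2\ell$ and $R\le R_0$. Consider a structure as in the statement, with regret $\epsilon$. We may assume $\epsilon\le w/4$.

Let $n_k$ be the number of consumers in community $k$. A producer of this community earns at most $n_kw$, and could earn at least $n_{k+1}w/2$ in the next one. Hence $n_{k+1}\le2n_k$, and so $n_k\ge2^{-K}N/K\ge\kappa/\delta$ for every $k$. By the quadratic bound in Lemma~\ref{l:content}, each content is then within $C\sqrt{\epsilon\delta}$ of the optimal one.

Replace all contents by the optimal ones. This does not increase the possible gain of any producer. The utility that a consumer can obtain in any community changes by at most $CM\sqrt{\epsilon\delta}\le C\sqrt{\epsilon/\delta}$. Since $K\nmid\gcd(N,M)$, Proposition~\ref{p:disjoint}(b) applies to the new structure and gives
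\[
w/2\le\epsilon+C\sqrt{\epsilon/\delta}.
\]
As $\epsilon\le w/4$, we conclude that $\epsilon\ge\kappa\delta$. \qed

\end{document}
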